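# Algorithmic Differentiation of the Householder QR Decomposition: Exponential Error Growth and How to Avoid It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the accuracy of two ways to differentiate the $QR$ decomposition of a real matrix of full column rank: applying algorithmic differentiation (AD) to the Householder algorithm, and treating the decomposition as an elementary function. The first is exponentially unstable in the worst case, even for orthogonal inputs and the standard choice of signs. Its growth factor for first derivatives has supremum $2^{(N-2)/2}$ over $N\times N$ matrices. For fixed $d$ and normalized inputs, the worst-case size of its intermediate Taylor coefficients of order $d$ is $2^{dN/2}$, up to factors polynomial in $N$. We give a $404\times401$ integer matrix of condition number at most $13$ on which a specified double precision program computes the factor $R$ exactly and a gradient of norm below $9$ with an error above $10^{19}$. Choosing the signs with a suitably biased coin gives, with high probability, polynomial error bounds for first derivatives of $R$. No sign rule does so for all orders. In contrast, the sequential matrix-level Taylor recursion of Walter and Lehmann has, for normalized inputs, errors polynomial in the dimension, the condition number and the order.

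**Contents.** 1 Introduction · 2 Related Work · 3 Mathematical Description · 4 Preliminaries · 5 Householder $QR$ with the Standard Sign · 6 Householder $QR$ with Random Signs · 7 $QR$ as an Elementary Function · 8 Example Program

## 1 Introduction

*Algorithmic differentiation* turns a program for a function into a program for its derivatives. When the program calls a linear algebra routine, there is a choice. One may differentiate the scalar operations inside the routine, or one may regard the routine as an elementary function and supply derivative formulas on the level of matrices. Walter and Lehmann [10] derived such formulas for the $QR$ decomposition and compared the two approaches by runtime and memory.

We ask whether the two approaches are equally *accurate*. The Householder algorithm is backward stable and applies only orthogonal transformations, so one might expect its derivatives to be accurate on well-conditioned inputs. This expectation is wrong. The algorithm silently chooses a basis for the orthogonal complement of the finished columns. The factor $R$ does not depend on this basis, but the basis can rotate exponentially fast when the input moves. The differentiated program computes this rotation and then has to cancel it.

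We prove the following. Here $u$ is the unit roundoff, and all upper error bounds assume that $u$ is small enough to make the bound less than one.

- With the standard signs, the worst-case growth factor of first derivatives for $N\times N$ matrices is $2^{(N-2)/2}$. For each fixed order $d$ the exponential rate is $2^{dN/2}$ (Proposition 5).
- In the standard model of rounding, one rounding error transfers this growth to the derivatives of $R$. For first derivatives, in forward and reverse mode, there is an upper error bound with the same exponential rate (Propositions 6 and 7). The instability also occurs in actual IEEE arithmetic (Proposition 13).
- One biased coin flip per column removes the exponential factor from first derivatives of $R$ with high probability (Proposition 9). No choice of signs gives bounds that are also polynomial in the order (Proposition 10).
- The sequential form of the algorithms in [10] has an error bound polynomial in dimension, condition number and order, once the Taylor variable is suitably scaled (Proposition 12).

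Accuracy is therefore an independent reason to treat the $QR$ decomposition as an elementary function.

## 2 Related Work

The standard references for AD and for rounding error analysis are [5] and [7]. Griewank, Kulshreshtha and Walther [4] show that computed derivatives are exact for a program whose elementary operations are slightly perturbed. We use this observation to pass from the forward to the reverse mode. It does not say that the derivatives are exact for slightly perturbed *inputs*, and our examples show that they need not be. Christianson [2] estimates the rounding errors of Taylor coefficients at run time.

Closest to our question is the work of Walter, Lehmann and Lamour [11, Section 6]. They point out that the Householder variant producing a nonnegative diagonal has a branch and a pole where a column is a multiple of $e_1$, and that AD can fail there. Our examples use the standard sign, which avoids that pole. In each step they stay away from sign changes and small divisors by a margin independent of $N$.

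Ballard et al. [1] showed that Householder's algorithm on a matrix with orthonormal columns is a modified Gaussian elimination. This is Lemma 2 below. He and Shao [6] found that a triangular factor of this elimination can be very ill-conditioned, which harms a block orthogonalization method built on it. Neither paper concerns derivatives. The effect of the sign on the undifferentiated algorithm is discussed in [8, 9]. We know of no earlier growth factor for the differentiated algorithm, of no randomized sign rule for it, and of no a priori error bound for the recursion of [10] that is polynomial in the order.

## 3 Mathematical Description

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The input is a real series $A(t)=\sum_d A_dt^d$ of $M\times N$ matrices, where $M\ge N\ge2$ and $A_0$ has rank $N$ and condition number $\kappa$. Its thin $QR$ decomposition is $A(t)=Q(t)R(t)$, with positive diagonal in $R_0$.

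The *push forward* (forward mode) computes the coefficients $R_d$. The *pullback* (reverse mode) maps $\bar R$ to the gradient $\bar A$ of $\operatorname{tr}(\bar R^TR)$ at $A_0$.

Sizes of Taylor coefficients depend on the unit of $t$. We call the input *admissible* if
$$\sum_{d\ge1}\|A_dR_0^{-1}\|\le1 .$$
Every polynomial input becomes admissible after rescaling $t$.

### 3.2 The Householder Algorithm

**Algorithm 1.** Set $T^{(0)}=A$. For $k=1,\dots,N$, let $x$ be the first column of $T^{(k-1)}$.

- Step 1: Compute $\sigma=\sqrt{x^Tx}$ and choose a sign $s=s_k\in\{\pm1\}$.
- Step 2: Compute $v=x-s\sigma e_1$ and $\gamma=-s\sigma v_1$.
- Step 3: For each other column $a$, from left to right, compute $\mu=(v^Ta)/\gamma$ and $a\leftarrow a-\mu v$.
- Step 4: Row $k$ of $R$ consists of $\sigma$ and of $s$ times the top entries of the updated columns. Their other entries form $T^{(k)}$.

Step 3 applies the reflector $H=I-vv^T/\gamma$, which maps $x$ to $s\sigma e_1$. Under AD the signs are determined at $t=0$ and are constants. With each step we associate
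$$\tau=1-\frac{sx_1}{\sigma},\qquad y=\frac{v_{2:}}{v_1}=-\frac{s\,x_{2:}}{\sigma\tau},\qquad E=[\,-y,\ I\,].$$
We require $\tau>0$. Then
$$\gamma=\sigma^2\tau,\qquad 1+\|y\|^2=2/\tau,\qquad Ev=0. \tag{1}$$
The *standard sign* is $s=-1$ for $x_1\ge0$ and $s=1$ otherwise. It gives $\tau\ge1$.

Let $E_k$ be the matrix $E$ of the $k$-th step at $t=0$, and put $L_k=E_k\cdots E_1$, $L_0=I_M$. We define the *growth factor* $g$ by
$$g_k=\max_{\Omega=-\Omega^T\ne0}\frac{\|L_k\Omega L_k^T\|_F}{\|\Omega\|_F},\qquad g=\max_{0\le k<N}g_k .$$

### 3.3 Rounding Errors

In the *standard model*, each arithmetic operation and square root has relative error at most $u$, and there is no overflow or underflow. Computed quantities carry a hat.

The symbol $\mathcal P$ denotes a bound $C\omega^C$, where the parameter $\omega$ is named in each statement and $C$ is an absolute constant. Within a proof, $C$ may be increased a bounded number of times. We do not optimize it.

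We use the following *local error bound* [7, Chapters 3 and 8]. Consider a bounded number of stages, each consisting of sums, inner products, quotients, square roots or triangular solves. Suppose that $\mathcal P$ bounds the dimensions, the data, and the inverses of all divisors, radicands and triangular matrices. Then the calculation has local Lipschitz constant at most $\mathcal P$ and, if $\mathcal Pu\le1$, absolute error at most $\mathcal Pu$.

## 4 Preliminaries

Let $V^{(k)}$ be the trailing matrices obtained by running Algorithm 1 on $Q$ with the same signs as on $A$. Let $R^{(k)}$ be $R$ without its first $k$ rows and columns, and put $\Sigma_k=\operatorname{diag}(s_1,\dots,s_k)$.

**Lemma 2** (cf. [1]). *The runs on $A$ and $Q$ use the same reflectors, and $T^{(k)}=V^{(k)}R^{(k)}$. If $Q$ is partitioned with $Q_{11}$ of size $k\times k$, then*
$$V^{(k)}=Q_{22}+Q_{21}(\Sigma_k-Q_{11})^{-1}Q_{12},\qquad \det(I-\Sigma_kQ_{11})=\tau_1\cdots\tau_k. \tag{2}$$

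*Proof.* If $T^{(k)}=V^{(k)}R^{(k)}$, the first columns of $T^{(k)}$ and $V^{(k)}$ are positive multiples of each other and give the same reflector. The first assertion follows by induction.

Consider one step $V\mapsto V'$. The matrix $HV$ has orthonormal columns and first column $se_1$, so $HV=\operatorname{diag}(s,V')$. Since $EH=E$ by (1),
$$V'=V_{22}-\frac{V_{21}V_{12}}{V_{11}-s}. \tag{3}$$
This is Gaussian elimination with pivot $V_{11}-s=-s\tau$. After $k$ steps we have the Schur complement of the block $Q_{11}-\Sigma_k$, and the determinant of this block is the product of the pivots. ∎

The next lemma explains the growth factor. The values are transformed orthogonally, but their angular velocity is transformed by the elimination matrices.

**Lemma 3.** *Let $Q$ be square and let $\Omega^{(k)}=\dot V^{(k)}(V^{(k)})^T$, evaluated at $t=0$. Then $\Omega^{(k)}$ is antisymmetric and*
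$$\Omega^{(k)}=E_k\Omega^{(k-1)}E_k^T=L_k\Omega^{(0)}L_k^T. \tag{4}$$
*For every input, square or not, and $k<N$,*
$$\|T^{(k)}_1\|_F\le\sqrt2\,(g_k+1)\,\kappa\,\|A_1\|_F. \tag{5}$$

*Proof.* Antisymmetry follows from $VV^T=I$. For one step put
$$Y=V-se_1e_1^T,\qquad v=Ye_1,\qquad f=-V_{12}/v_1,\qquad F=\begin{bmatrix}f\\ I\end{bmatrix}.$$
Then $EYe_1=0$, $YF=\begin{bmatrix}0\\V'\end{bmatrix}$ and $V'=EYF$. Only the first column of $E$ and the first row of $F$ depend on $t$. Hence $\dot EYF=0$ and $EY\dot F=0$, so $\dot V'=E\dot VF$.

Next, $VF=\begin{bmatrix}sf\\V'\end{bmatrix}$ and $v^TVF=e_1^TF-se_1^TVF=0$. The latter says $sf=-y^TV'$, that is, $VF=E^TV'$. Therefore $\dot V'=E\Omega VF=E\Omega E^TV'$, which proves (4).

For (5), append to $A(t)$ a constant orthonormal basis of the complement of the range of $A_0$. Mark the resulting square matrices by a tilde. Then $\tilde R_0=\operatorname{diag}(R_0,I)$ and
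$$B:=\tilde Q_0^T\tilde A_1\tilde R_0^{-1}=X+Z,$$
where $X=\tilde Q_0^T\tilde Q_1$ is antisymmetric and $Z=\tilde R_1\tilde R_0^{-1}$ is upper triangular. For $i>j$ we have $X_{ij}=B_{ij}$ and $Z_{ji}=B_{ji}+B_{ij}$. Hence $\|\Omega^{(0)}\|_F=\|X\|_F$ and $\|Z\|_F$ are both at most $\sqrt2\,\|A_1R_0^{-1}\|_F$. By Lemma 2,
$$\tilde T_1^{(k)}=\big(\Omega^{(k)}\tilde V^{(k)}_0+\tilde V^{(k)}_0Z^{(k)}\big)\tilde R_0^{(k)}, \tag{6}$$
with $Z^{(k)}$ the trailing block of $Z$. The matrix $T_1^{(k)}$ consists of the first $N-k$ columns, and those columns of $\tilde R_0^{(k)}$ form a matrix of norm at most $\|A_0\|$. ∎

The exact factors show no exponential growth.

**Lemma 4.** *For admissible input, $Q$ and $R$ extend analytically to the complex disc $|t|<1$. For $|t|\le r<1$, the Frobenius norms of $Q(t)$, $R(t)R_0^{-1}$ and $R_0R(t)^{-1}$ are at most $6\sqrt N/(1-r)$.*

*Proof.* Replacing $A$ by $AR_0^{-1}$, we may assume $R_0=I$. Put $G(t)=A(t)^TA(t)$, without complex conjugation. Let $z=z'+iz''$ be a unit vector. Since $G$ is symmetric, $z^*Gz=w^Tw$ with $w(t)=(A(t)z',A(t)z'')$. The coefficients $w_d\in\mathbb R^{2M}$ satisfy $\|w_0\|=1$ and $\sum_{d\ge1}\|w_d\|\le1$.

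Fix $t$, write $w(t)=a+ib$, and put $\alpha=(\|a\|^2\|b\|^2-(a^Tb)^2)^{1/2}$. Choose an antisymmetric orthogonal matrix $J$ with $a^TJb=-\alpha$: take a quarter turn in a plane containing $a$ and $b$, and any such matrix on the complement, which has even dimension. Then
$$|w^Tw|=\sqrt{(\|a\|^2+\|b\|^2)^2-4\alpha^2}\ \ge\ \|a\|^2+\|b\|^2-2\alpha=\|a+Jb\|^2 .$$
Now $a+Jb=\sum_d(\operatorname{Re}t^d\,I+\operatorname{Im}t^d\,J)w_d$, and the $d$-th term has norm $|t|^d\|w_d\|$. Thus $|z^*Gz|\ge(1-r)^2$.

Consequently every leading $k\times k$ block $G^{[k]}$ is invertible, and its inverse has norm at most $(1-r)^{-2}$. The pivots of $G$ have no zeros in the disc, so they have analytic square roots. Hence the factor $R$ in $G=R^TR$ is analytic and invertible there.

If $c$ is the $k$-th column of $R^{-1}$, then $cc^T=(G^{[k]})^{-1}-(G^{[k-1]})^{-1}$ after padding with zeros. So $\|c\|^2\le2(1-r)^{-2}$ and $\|R^{-1}\|_F\le\sqrt{2N}/(1-r)$. Finally use $Q=AR^{-1}$, $R=Q^TA$ and $\|A(t)\|\le2$. ∎

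The radius $1$ is optimal, as a first column $(1,t,0,\dots,0)^T$ shows.

## 5 Householder $QR$ with the Standard Sign

### 5.1 Growth of the Intermediate Coefficients

**Proposition 5.** *Run Algorithm 1 with the standard sign in exact arithmetic.*

*(a) We have $g\le2^{\min(N-1,\,M-2)/2}$. The supremum of $g$ over $N\times N$ matrices is $2^{(N-2)/2}$, and it is approached by orthogonal matrices.*

*(b) For admissible input and all $k,d$,*
$$\|T_d^{(k)}\|\le36\,\|A_0\|\,\big(300\,N^{3/2}\,2^{N/2}\big)^d .$$

*(c) For $N\ge3$ and $1<\rho<\sqrt2$ there is an admissible curve of orthogonal $N\times N$ matrices such that $|x_1|/\sigma\ge2\rho^{-2}-1$ at $t=0$ in every step, and*
$$\|A_d\|=2\cdot3^{-d},\qquad \|T_d^{(N-2)}\|=\rho^{\,d(N-2)}\|A_d\|\qquad(d\ge1).$$

*Proof.* (c) Write $\Pi(z)=I-2zz^T/(z^Tz)$. Let $z=(z_1,z')$ be a unit vector. Eqn. (3) with $s=-1$ maps $\Pi(z)$ to
$$I-2z'z'^T-\frac{4z_1^2\,z'z'^T}{2-2z_1^2}=\Pi(z').$$
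So the step deletes the first coordinate of $z$. Put $\theta=1/\rho$ and $A(t)=\Pi(z(t))$, where
$$z_j=\theta^{j-1}\sqrt{1-\theta^2}\quad(j\le N-2),\qquad z_{N-1}=\theta^{N-2},\qquad z_N=t/3 .$$
At $t=0$ we have $\sum_{j>k}z_j^2=\theta^{2k}$ for $k\le N-2$. Hence $x_1=2\theta^2-1>0$ in the first $N-2$ steps, and their standard sign is $-1$. We obtain
$$T^{(N-2)}=\frac1{1+w^2}\begin{bmatrix}w^2-1&-2w\\-2w&1-w^2\end{bmatrix},\qquad w=\rho^{N-2}\,t/3. \tag{7}$$
In the last two steps $|x_1|=1$.

For $d\ge1$ the coefficient of $w^d$ in (7) is twice a signed permutation matrix. In the orthonormal basis $z(0),e_N$, the matrix $A(t)$ is given by (7) with $w=t/3$, and it is the identity on the complement. This gives both norms, and $\sum_{d\ge1}2\cdot3^{-d}=1$.

(a) By (1), the singular values of $E_k$ are $\sqrt{2/\tau_k},1,\dots,1$. In the singular bases, the map $\Omega\mapsto E_k\Omega E_k^T$ deletes one row and column and multiplies entry $(i,j)$ by the $i$-th and the $j$-th singular value. The diagonal of $\Omega$ vanishes, so the Frobenius norm grows by at most $\sqrt{2/\tau_k}\le\sqrt2$. Also, an antisymmetric $1\times1$ matrix is zero, so only $k\le M-2$ matters. Conversely, (4) and the example in (c) give $g\ge\rho^{N-2}$. For $N=2$ we have $g=g_0=1$.

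(b) Let $1\le k<N$; the case $k=0$ is trivial. By Lemma 4, $\|Q(t)-Q_0\|\le13\sqrt N$ for $|t|\le\frac12$. The Schwarz lemma gives $\|Q(t)\|\le1+1/N$ for $|t|\le r_0:=1/(26N^{3/2})$. For real unit vectors $\xi,\eta$ put
$$f=\det(I-\Sigma_kQ_{11}),\qquad h=\det\left(I-\begin{bmatrix}\Sigma_kQ_{11}&\Sigma_kQ_{12}\eta\\ \xi^TQ_{21}&\xi^TQ_{22}\eta\end{bmatrix}\right).$$
By (2), $h=f\cdot(1-\xi^TV^{(k)}\eta)$. Also $m:=f(0)\ge1$ and $h(0)\le2m$. On $|t|\le r_0$ both functions are bounded by $(2+1/N)^N\le\beta:=2^{N+1}$. For real $t$ both have the form $\det(I-X)$ with a real contraction $X$, so they are nonnegative.

We exploit nonnegativity as in Glaeser's inequality [3]. Let $\phi(\zeta)$ be $f(r_0\zeta)$ or $h(r_0\zeta)$. Cauchy's estimate gives
$$|\phi(\zeta)-\phi_0-\phi_1\zeta|\le2\beta|\zeta|^2\qquad(|\zeta|\le\tfrac12).$$
Put $\zeta_1=\sqrt{m/(4\beta)}\le\frac12$. From $\phi(\pm\zeta_1)\ge0$ we get $|\phi_1|\zeta_1\le\phi_0+m/2$. Hence
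$$|\phi(\zeta)-\phi_0|\le\phi_0/4+5m/32\qquad(|\zeta|\le\zeta_1/4).$$
On this disc $|f|\ge19m/32$ and $|h|\le85m/32$, so $|1-\xi^TV^{(k)}\eta|\le4.5$. Using $\xi$ and $-\xi$ gives $|\xi^TV^{(k)}\eta|\le4.5$. Treating real and imaginary parts separately gives $\|V^{(k)}\|\le9$.

There we also have $\|R\|=\|Q^TA\|\le4\|A_0\|$. Thus $T^{(k)}$ is analytic and bounded by $36\|A_0\|$ on a disc of radius $r_0\zeta_1/4\ge(300N^{3/2}2^{N/2})^{-1}$. Cauchy's estimate finishes the proof. ∎

Pivoting does not prevent exponential growth. If the columns of the example are scaled by a decreasing sequence in $[1,2]$, column pivoting makes no interchange. For $\rho=1.08$ we have $2\theta^2-1>2\theta\sqrt{1-\theta^2}$, so $x_1$ is the largest entry of $x$ in modulus and row pivoting makes none either.

### 5.2 Errors in the Push Forward and the Pullback

**Proposition 6.** *Take the input of Proposition 5(c), for which $R(t)=I$. In the standard model, a single rounding error can produce either of the following.*

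*(a) For any given $d\ge1$, the push forward returns $\|\hat R_d\|=u\,\rho^{d(N-2)}\|A_d\|$.*

*(b) For $\bar R=e_{N-1}e_N^T$, the pullback has relative error at least $u\rho^{N-2}/2$ in the Frobenius norm.*

*Proof.* Write $T=T^{(N-2)}$, so that $T_0=\operatorname{diag}(-1,1)$.

(a) Commit the relative error $u$ in the subtraction that produces one nonzero entry of $T_d$. This adds to $T_d$ a matrix $\Delta$ with a single nonzero entry, of modulus $u\|T_d\|$. The last two steps compute the exact triangular factor of the perturbed $T$. Its $d$-th coefficient $Z$ is upper triangular and satisfies $Z+Z^T=T_0^T\Delta+\Delta^TT_0$. So $Z$ has a single nonzero entry, of modulus $\|\Delta\|$.

(b) By the same formula, the adjoint of the $(2,1)$ entry of $T$ equals $1$. A relative error $u$ in it changes $\bar A$ by $u$ times the gradient of that entry. By (7), the inner product of this gradient with $A_1$ has modulus $\frac23\rho^{N-2}$, while $\|A_1\|_F=\frac23\sqrt2$. The exact $\bar A$ is $A_0(\bar R+\bar R^T)$ and has norm $\sqrt2$. ∎

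For $\rho=1.4$ and $u=2^{-53}$, the error in (a) exceeds $\|A_d\|$ at $N=112$ for first derivatives, and at $N=39$ for third derivatives.

For first derivatives the growth factor is the only possible source of an exponential error. In the next statement, $\tau_k$ and $g_k$ are defined by the exact formulas applied to the *computed* columns $x$.

**Proposition 7.** *Let $\|A_0\|=1$, $0<\tau_*\le1\le g_*$ and $\omega=M\kappa/\tau_*$. Run Algorithm 1 in the standard model with any signs such that $\tau_k\ge\tau_*$ and, for $k<N$, $g_k\le g_*$ in every step that is reached. If $\mathcal Pg_*u\le1$, the run completes, and the push forward and pullback satisfy*
$$\|\hat R_1-R_1\|_F\le\mathcal Pg_*u\,\|A_1\|_F,\qquad \|\hat{\bar A}-\bar A\|_F\le\mathcal Pg_*u\,\|\bar R\|_F .$$
*For the standard sign one may take $\tau_*=1$ and $g_*=2^{N/2}$.*

*Proof.* We work modulo $t^2$. Let $H^{(k)}(t)$ be the exact reflector of the computed column in step $k$, embedded in an $M\times M$ matrix. Let $W^{(k)}(t)$ be the computed $M\times N$ working array, with the finished rows stored before multiplication by $s$. Put
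$$\Delta^{(k)}=W^{(k)}-H^{(k)}W^{(k-1)},\qquad U^{(k)}=H^{(1)}\cdots H^{(k)} .$$
Then
$$B^{(k)}:=U^{(k)}W^{(k)}=A+\sum_{j\le k}U^{(j)}\Delta^{(j)}. \tag{8}$$
For $j\le k$, column $j$ of $(U^{(j-1)})^TB^{(k)}$, taken from row $j$ downwards, is $\hat\sigma/\sigma$ times the computed column of step $j$. So the exact algorithm on $B^{(k)}$, with the same signs, uses $H^{(1)},\dots,H^{(k)}$ and has the trailing matrix $\hat T^{(k)}$.

Assume inductively that for all $j\le k$
$$\|B_0^{(j)}-A_0\|_F\le\frac1{2\kappa},\qquad \|B_1^{(j)}-A_1\|_F\le\|A_1\|_F. \tag{9}$$
The singular values of $B_0^{(j)}$ then lie in $[1/(2\kappa),3/2]$. Thus step $j+1$ has $\sigma\ge1/(2\kappa)$ and $\gamma\ge\tau_*/(4\kappa^2)$. Eqn. (5), applied to $B^{(j)}$, gives $\|\hat T_1^{(j)}\|_F\le18\kappa g_*\|A_1\|_F$. The first-order part of step $j+1$ is linear in $\hat T_1^{(j)}$, so the local error bound yields
$$\|\Delta_0^{(j+1)}\|_F\le\mathcal Pu,\qquad \|\Delta_1^{(j+1)}\|_F\le\mathcal Pg_*u\|A_1\|_F,\qquad \|H_1^{(j+1)}\|\le\mathcal Pg_*\|A_1\|_F .$$
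The $H_0^{(j)}$ are orthogonal, so $\|U_1^{(j)}\|\le\sum_{i\le j}\|H_1^{(i)}\|$. Now (8) gives
$$\|B_0^{(k+1)}-A_0\|_F\le\mathcal Pu,\qquad\|B_1^{(k+1)}-A_1\|_F\le\mathcal Pg_*u\|A_1\|_F. \tag{10}$$
The constants were derived from (9) alone and do not depend on $k$. For $\mathcal Pg_*u\le1$, with $C$ large enough, (10) implies (9) for $k+1$.

The output is therefore the exact triangular factor of $B^{(N)}$. Differentiating $R^TR=A^TA$ twice shows that the first two derivatives of $A\mapsto R$ are bounded by $\mathcal P$ within distance $1/(2\kappa)$ of $A_0$. With (10) this proves the bound for $\hat R_1$.

The computed pullback is an exact reverse sweep in which the elementary partial derivatives, taken at the computed values, have relative perturbations of size at most $\mathcal Pu$ (cf. [4]). So $\hat{\bar A}=\hat J^T\bar R$, where $\hat J$ is the linear map given by the forward sweep with these perturbed partials. That sweep obeys the local bounds used above for every $A_1$. Hence $\hat J$ differs from the true Jacobian by at most $\mathcal Pg_*u$.

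The last assertion holds because the upper bound in Proposition 5(a) uses only $\tau_k\ge1$. ∎

## 6 Householder $QR$ with Random Signs

The two signs give vectors $y$ pointing in opposite directions. The standard rule always takes the shorter one. We instead make $y$ vanish on average.

**Algorithm 8.** Run Algorithm 1, and in Step 1 choose $s\in\{\pm1\}$ with probability
$$\frac12\Big(1-\frac{sx_1}{\sigma}\Big),$$
evaluated at $t=0$, using fresh randomness in each step.

**Proposition 9.** *(a) In exact arithmetic, Algorithm 8 satisfies $\mathbb E\|T_1^{(k)}\|_F^2\le8\kappa^2\|A_1\|_F^2$ for every input and every $k$.*

*(b) Let $\|A_0\|=1$, $0<\delta<1$ and $\omega=M\kappa/\delta$. Use a deterministic arithmetic that obeys the standard model, with $\mathcal Pu\le1$. With probability at least $1-\delta$, simultaneously for all $A_1$ and $\bar R$,*
$$\|\hat R_1-R_1\|_F\le\mathcal Pu\|A_1\|_F,\qquad\|\hat{\bar A}-\bar A\|_F\le\mathcal Pu\|\bar R\|_F .$$

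*Proof.* Condition on the earlier steps. The sign $s$ has probability $\tau(s)/2$, and $\tau(1)+\tau(-1)=2$. If $x_{2:}=0$, then $y=0$ with probability one. Otherwise (1) gives
$$\mathbb E\,y=-\sum_{s=\pm1}\frac{s\,x_{2:}}{2\sigma}=0,\qquad \mathbb E\|y\|^2=\sum_{s=\pm1}\frac{2-\tau(s)}2=1. \tag{11}$$

(a) Extend the input to a square one as in Lemma 3. The matrices $\Omega^{(0)}$ and $Z$ do not depend on the signs. If $\Omega^{(k-1)}=\begin{bmatrix}0&-b^T\\b&\Omega'\end{bmatrix}$, then (4) reads $\Omega^{(k)}=\Omega'+yb^T-by^T$. By (11) the cross term has mean zero, and
$$\mathbb E\|\Omega^{(k)}\|_F^2\le\|\Omega'\|_F^2+2\|b\|^2=\|\Omega^{(k-1)}\|_F^2 .$$
Iterate this, and apply the triangle inequality in $L^2$ to (6).

(b) Suppose first that the probabilities are evaluated exactly from the computed columns. Then (11) holds for those columns. Stop the process if the run breaks down.

Split $L_{k-1}$ into its first row $\ell$ and the rest $L'$, so that $L_k=L'-y\ell$. By (11), $\|L_k\|_F^2$ is a nonnegative supermartingale starting at $M$. By the maximal inequality, it ever exceeds $g_*:=4M/\delta$ with probability at most $\delta/4$. Note that $g_k\le\|L_k\|_F^2$.

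In one step, a sign with $\tau<\tau_*:=\delta/(2N)$ is chosen with probability at most $\tau_*/2$. So Proposition 7 applies with probability at least $1-\delta/2$. This event depends only on the computation at $t=0$.

The rounded probabilities differ from the exact ones by $O(Mu)$. Coupling the two processes step by step adds a failure probability $O(MNu)\le\delta/2$. ∎

This remedy cannot be extended to all orders.

**Proposition 10.** *For $N\ge20$ there is an admissible input $A_0+tA_1$ of size $(2N-2)\times N$, with orthonormal columns in $A_0$, that has the following property. For every sequence of signs, the top entry $\phi(t)$ of $T^{(N-1)}$ satisfies*
$$\limsup_{d\to\infty}|\phi_d|^{1/d}\ge\sqrt N/3 .$$
*In the standard model, one rounding error can change $R_d$ by $u|\phi_d|$.*

*Proof.* Put $n=N-1$ and take the columns
$$e_{j+1}+t\,e_{n+1+j}\quad(1\le j<n),\qquad \tfrac15(3e_1+4e_{n+1}),\qquad \tfrac15(4e_1-3e_{n+1}).$$
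They are mutually orthogonal. The leading $n\times n$ block $Q_{11}$ has $(1+t^2)^{-1/2}$ on its subdiagonal, $\frac35$ in position $(1,n)$, and zeros elsewhere. Put $w=s_1\cdots s_n(1+t^2)^{-(n-1)/2}$. Substitution shows that the $(n,1)$ entry of $(\Sigma_n-Q_{11})^{-1}$ is $w/(1-\frac35w)$. So (2) gives
$$\phi=-\frac35+\frac{16}{25}\cdot\frac{w}{1-\frac35w}=\frac{5w-3}{5-3w}.$$
This has a pole at $t^2=e^\zeta-1$, where $\zeta=2(\log\frac35+i\pi\nu)/(N-2)$ and $\nu\in\{0,1\}$ is determined by the product of the signs. Since $|\zeta|\le6.4/(N-2)$ and $N\ge20$, we have $|t|^2\le9/N$. This proves the first claim.

The column $T^{(n)}_0$ is $\pm e_1$, and $R_{NN}$ is the norm of $T^{(n)}$. A relative error $u$ in $\phi_d$ therefore changes the $d$-th coefficient of $R_{NN}$ by $u|\phi_d|$. ∎

## 7 $QR$ as an Elementary Function

We now turn to the push forward of [10], computing one coefficient at a time. Here $P_L\circ X$ is the strictly lower triangular part of $X$.

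**Algorithm 11** ([10], sequential form). Compute $Q_0,R_0$ by the ordinary Householder algorithm with the standard sign, normalized to a positive diagonal. For $d=1,\dots,D-1$:

- Step 1: $B=A_d-\sum_{j=1}^{d-1}Q_jR_{d-j}$ and $S=-\frac12\sum_{j=1}^{d-1}Q_j^TQ_{d-j}$.
- Step 2: $X$ is the antisymmetric matrix with $P_L\circ X=P_L\circ(Q_0^TBR_0^{-1}-S)$.
- Step 3: $R_d$ is the upper triangle of $Q_0^TB-(S+X)R_0$.
- Step 4: $Q_d=(B-Q_0R_d)R_0^{-1}$.

The lifted pullback of [10] evaluates, modulo $t^D$,
$$\bar A=Q\Big(\bar R+\big(P_L\circ(R\bar R^T-\bar RR^T+Q^T\bar Q-\bar Q^TQ)\big)R^{-T}\Big)+(\bar Q-QQ^T\bar Q)R^{-T}. \tag{12}$$
We assume that products of series are formed by ordinary convolution, and $R^{-1}$ by substitution. For a series $X$ put $|X|_m=\sum_{d<m}\|X_d\|_F$. This norm is submultiplicative modulo $t^m$.

**Proposition 12.** *Let the input be admissible, with $\|A_0\|=1$. Let $D\ge2$ and $\omega=MD\kappa$. If $\mathcal Pu\le1$, then in the standard model Algorithm 11 and Eqn. (12) give*
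$$|\hat Q-Q|_D+|\hat R-R|_D\le\mathcal Pu,\qquad |\hat{\bar A}-\bar A|_D\le\mathcal Pu\,\big(|\bar Q|_D+|\bar R|_D\big).$$

*Proof.* Propagating errors from one order to the next would give a bound exponential in $D$. We instead bound the residuals and solve for all errors at once.

1. *Size of the solution.* Lemma 4 and Cauchy's estimate with $r=1-1/D$ show that $|Q|_D$, $|R|_D$ and $|R^{-1}|_D$ are at most $\Lambda:=17\kappa\sqrt N D^2$. Put $\Delta Q=\hat Q-Q$, $\Delta R=\hat R-R$ and $\varepsilon_m=\max(|\Delta Q|_m,|\Delta R|_m)$. Backward stability and the perturbation theory of the $QR$ decomposition give $\varepsilon_1\le\mathcal Pu$ [7, Sections 19.3 and 19.9].

2. *Residuals.* For any $B$ and symmetric $S$, exact execution of Steps 2–4 with the exact $Q_0,R_0$ gives
$$Q_dR_0+Q_0R_d=B,\qquad Q_0^TQ_d+Q_d^TQ_0=2S .$$
Indeed, Step 2 makes the matrix in Step 3 upper triangular, and then $Q_0^TQ_d=S+X$. Suppose $\varepsilon_m\le1$ with $m<D$. Then all data entering the orders $d\le m$ are bounded by $\mathcal P$. Apply the local error bound to each order separately, with the computed lower coefficients as data. It shows that $F=\hat Q\hat R-A$ and $G=\hat Q^T\hat Q-I$ satisfy
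$$|F|_{m+1},\ |G|_{m+1}\le\eta,$$
where $\eta=\mathcal Pu$ does not depend on $m$. We may assume $\varepsilon_1\le\eta$.

3. *From residuals to errors.* We have
$$\Delta Q\,R+Q\,\Delta R=F':=F-\Delta Q\,\Delta R,\qquad Q^T\Delta Q+\Delta Q^TQ=G':=G-\Delta Q^T\Delta Q .$$
The series $Z=\Delta R\,R^{-1}$ is upper triangular. With $Y=Q^TF'R^{-1}$,
$$Z+Z^T=Y+Y^T-G',\qquad \Delta R=ZR,\qquad \Delta Q=F'R^{-1}-QZ .$$
Triangularity gives $|Z|_{m+1}\le|Z+Z^T|_{m+1}$. In the quadratic terms, modulo $t^{m+1}$, an error of order $m$ is multiplied only by an error of order $0$. Hence
$$\varepsilon_{m+1}\le4\Lambda^3\big(\eta+\varepsilon_m^2+2\eta\,\varepsilon_{m+1}\big).$$
If $256\Lambda^6\eta\le1$, this gives $\varepsilon_{m+1}\le8\Lambda^3(\eta+\varepsilon_m^2)$. By induction, $\varepsilon_m\le16\Lambda^3\eta\le1$ for all $m\le D$.

4. *Pullback.* The computed inverse $\hat W$ of $\hat R$ has residual $|\hat R\hat W-I|_D\le\mathcal Pu|\hat W|_D$. From $\hat W-R^{-1}=R^{-1}(R\hat W-I)$ we get $|\hat W-R^{-1}|_D\le\mathcal Pu|\hat W|_D$, and hence $|\hat W-R^{-1}|_D\le\mathcal Pu$. Eqn. (12) consists of a bounded number of sums and products and is linear in $(\bar Q,\bar R)$. Submultiplicativity gives the second bound. ∎

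In particular, Algorithm 11 is accurate on the inputs of Propositions 6 and 10.

## 8 Example Program: Failure in Double Precision

Proposition 6 chooses a rounding error. We finally show that the errors actually committed in IEEE arithmetic cause failure as well. The example is simple enough to be followed by hand.

Use double precision with rounding to nearest, so $u=2^{-53}$. Run Algorithm 1 as written, with the standard sign. The pullback visits the operations in reverse order, and propagates through $\mu=(v^Ta)/\gamma$ by forming $\bar\mu/\gamma$.

Consider the $(n+3)\times n$ band matrix
$$B=\begin{bmatrix}
1&-4&-2&&&\\
-4&3&-2&&&\\
-4&-2&5&&&\\
-4&-2&0&7&&\\
&-4&-2&0&7&\\
&&-4&-2&0&\ddots\\
&&&-4&-2&\ddots\\
&&&&-4&\ddots
\end{bmatrix},$$
whose column $j\ge4$ has the entries $7,0,-2,-4$ in rows $j,\dots,j+3$. Insert a zero row, labelled $*$, after row $n$, and keep the labels of the other rows. Append the column $e_*$. This gives $A_0$, with $N=n+1$ and $M=n+4$.

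In the first step $\sigma=7$, $s=-1$, $v=(8,-4,-4,-4,0,\dots)^T$ and $\gamma=56$. We get $\mu=-\frac12$ for the next three columns of $B$, and $\mu=0$ for all others. The trailing matrix has the same form, so this repeats $n$ times. The last step has $x=e_1$.

No rounding error occurs, and $R_0=\operatorname{diag}(K,1)$, where $K$ is upper triangular Toeplitz with first row $(7,0,-2,-4,0,\dots)$. The singular values of $K$ lie in $[1,13]$, so $\kappa\le13$.

**Proposition 13.** *Let $205\le n\le1000$.*

*(a) Let $A_1$ be zero except for row $*$, which is $(7,7,5,1,\dots,1,0)$. Then $(R_1)_{jN}=1$ for all $j\le n$. For every $k$ with $205\le k\le n$, at least one of the four computed values $(\hat R_1)_{jN}$, $k-3\le j\le k$, is an even integer.*

*(b) Let $\epsilon=3u/4$. Let $\bar R$ be zero except for the entries $-4,-2,0,7,7\epsilon$ in rows $n-4,\dots,n$ of its last column. Then $\|\bar A\|_F<9$, but the computed entry of $\bar A$ in position $(*,1)$ is at least $\frac u3\,1.23^{\,n-3}$. For $n=400$ the error exceeds $10^{19}$.*

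*Proof.* For a direction $A_1$, let $b^T$ be the first $n$ entries of row $*$, and let $c$ be the last column without row $*$. Differentiating $R^TR=A^TA$ shows that the first $n$ entries of the last column of $R_1$ are
$$K^{-T}(B^Tc+b). \tag{13}$$
We also use that $\lambda=1.23$ satisfies $(1-u)^3(1+\lambda+\lambda^2)>2\lambda^3$. For $n\le1000$ there is no overflow.

(a) Here $c=0$ and $b=K^T(1,\dots,1)^T$, which gives the exact values.

In the first $n$ columns, the computed derivatives stay in row $*$, where the values are zero. So $\dot\sigma=\dot\gamma=0$, and $\dot\mu=0$ for these columns. Let $\beta_k$ be the derivative in row $*$ of the pivot column in step $k$. For $k\ge4$ it is the rounded sum of the positive numbers $b_k$, $\beta_{k-3}/2$, $\beta_{k-2}/2$ and $\beta_{k-1}/2$. Since $\beta_1,\beta_2,\beta_3\ge5$, induction gives $\beta_k\ge\lambda^k$. Thus $\beta_k>2^{61}$ for $k\ge205$.

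Let $c$ now denote the current derivative of the last column. Step $k$ computes, with rounding,
$$m_k=(\beta_k+v^Tc)/56,\qquad (\hat R_1)_{kN}=8m_k-c_k,\qquad c\leftarrow c-m_kv .$$
Before the update, each of $c_k,\dots,c_{k+3}$ is a rounded sum of some of $4m_{k-3},4m_{k-2},4m_{k-1}$. If $|m_j|<2^{52}$ held for all $k-3\le j\le k$, these entries would be below $13\cdot2^{52}$ in modulus. The first formula would then give $\beta_k<320\cdot2^{52}<2^{61}$, a contradiction.

So $|8m_j|\ge2^{55}$ for one such $j$. Every double of modulus at least $2^{53}$ is an even integer. If $|c_j|\ge2^{53}$ in step $j$, the output is a rounded difference of even integers. Otherwise it has modulus at least $2^{54}$. In both cases it is an even integer.

(b) The first $n$ entries of the last column of $\bar R$ are $\bar r=Ke_{n-1}+7\epsilon e_n$. By (13), the exact gradient consists of $K^{-1}\bar r$ and $BK^{-1}\bar r$. Their norms are at most $1+7\epsilon$ and $\|\bar r\|<8.4$. Hence $\|\bar A\|_F<9$.

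In the reverse sweep, the adjoint of column $j\le n$ is a multiple $\bar\beta_je_*$ of $e_*$. Put $\bar\beta_j=0$ for $j>n$. The adjoint $\bar c$ of the last column enters step $k$ with $\bar c_k=-\bar R_{kN}$. The adjoints of $\sigma$ and $\gamma$ vanish, and the step reduces to
$$m_k=-v^T\bar c/56,\qquad \bar c\leftarrow\bar c+m_kv,\qquad \bar\beta_k=\big((m_k+\tfrac12\bar\beta_{k+3})+\tfrac12\bar\beta_{k+2}\big)+\tfrac12\bar\beta_{k+1}.$$
The computed values are as follows, with $\bar c$ shown in rows $k,\dots,k+3$.

| $k$ | $\bar c$ before | $m_k$ | $\bar c$ after | $\bar\beta_k$ |
|---|---|---|---|---|
| $n$ | $(-7\epsilon,0,0,0)$ | $\epsilon$ | $(\epsilon,-4\epsilon,-4\epsilon,-4\epsilon)$ | $\epsilon$ |
| $n-1$ | $(-7,\epsilon,-4\epsilon,-4\epsilon)$ | $1$ | $(1,-4,-4,-4)$ | $1$ |
| $n-2$ | $(0,1,-4,-4)$ | $-1/2$ | $(-4,3,-2,-2)$ | $u/2$ |
| $n-3$ | $(2,-4,3,-2)$ | $-1/2$ | $(-2,-2,5,0)$ | $3u/4$ |
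| $n-4$ | $(4,-2,-2,5)$ | $-1/2$ | $(0,0,0,7)$ | $5u/8$ |

Only the following roundings occur in these five steps.

- In step $n-1$, terms of total modulus at most $36\epsilon=27u$ are absorbed by $56$, where the spacing of doubles is $64u$.
- In the same step, $-4+\epsilon$ and $-4-4\epsilon$ round to $-4$, and $1+\epsilon/2$ rounds to $1$.
- In steps $n-2$ and $n-3$, the sum $-\frac12+\frac38u$ rounds to $-\frac12+\frac12u$, since the spacing there is $u/2$.

For $k\le n-5$ the four relevant entries of $\bar c$ vanish, so $m_k=0$ and
$$\bar\beta_k\ge(1-u)^2\,\tfrac12(\bar\beta_{k+1}+\bar\beta_{k+2}+\bar\beta_{k+3}).$$
Induction from the last three rows of the table gives $\bar\beta_k\ge\frac u3\lambda^{n-2-k}$ for $k\le n-2$. The computed entry in position $(*,1)$ is $\bar\beta_1$. For $n=400$ it exceeds $1.8\cdot10^{19}$. ∎
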